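# Arithmetic Limits on Tie-Breaking in Capacity Expansion with Exponential Demand

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many planning problems have no natural last period. In capacity expansion, for example, the first facility must be chosen now, although demand can be forecast only over a finite horizon. The usual remedy is to solve longer and longer finite problems until the first choice settles. Bean and Smith [1984, 1985] justify this approach when the optimal first choice is unique.

Ryan, Bean and Smith [1987] dropped the uniqueness assumption. Their tie-breaking algorithm for regeneration point problems stops whenever the finite horizon optimal sets converge to the infinite horizon optimal set. They verified convergence for the linear demand model of Shapiro and Wagner [1967], and showed that it can fail for the exponential demand model of Smith [1979]. One of the costs in their counterexample, however, is defined as a difference of two infinite series. This leaves open whether the guarantee extends to exponential demand with integer data, and how long a horizon such data can require.

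We show that both questions are governed by the arithmetic of $s=r/g$, the ratio of the interest rate to the growth rate.

- **Stopping at integer ratios.** For integer $s$, the algorithm stops on all integer data if and only if certain differences of Hurwitz zeta values are irrational (Theorem 7). If $s\ge2$ and the turnpike facility has size 2, the guarantee is *equivalent* to the irrationality of $\zeta(s)$.
- **Horizons at integer ratios.** Suppose these differences are irrational, with largest irrationality exponent $\mu$. For integer costs at most $H$, the best coefficient in a horizon bound proportional to $\ln H$ is then $\mu/r$ (Theorem 8).
- **Almost all ratios.** For almost every $s>1$, the algorithm stops by time $(n+o(1))r^{-1}\ln H$, where $n$ is the number of facility types (Theorem 11). For the sizes $1,2,4,\dots,2^{n-1}$ and unit initial capacity, no forecast horizon procedure can improve the constant $n$ (Theorem 14).
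- **Rational ratios.** For the same sizes and *every* rational noninteger $s>1$, a horizon of $(n-1-o(1))r^{-1}\ln H$ is necessary (Theorem 14).

In the horizon bounds, the sizes and the initial capacity are fixed. The upper bounds also assume that the lowest unit cost beats the others by a fixed percentage. Theorem 7 needs neither restriction.

The closest earlier results are qualitative or concern approximate optimality. Bean and Smith [1984] obtain finite horizons at almost all interest rates when optimal strategies are eventually cyclic. Bean and Smith [1985] bound the horizon needed for a prescribed cost error. Lortz, Dolinskaya, Ghate and Smith [2015] characterize the problems whose optimal initial decision can be detected finitely. We know of no earlier sharp bounds for exact optimality in this model.

Several of our tools are borrowed. The pair of competing strategies in Theorem 6 comes from Ryan, Bean and Smith [1987, Section 6.3], and the turnpike property is due to Smith [1979]. Turning an arithmetic cost gap into a horizon is familiar from stationary problems (Tseng [1990]). Diophantine obstructions to decision procedures appear, in another setting, in Chonev, Ouaknine and Worrell [2016].

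Section 2 defines the problem, and Section 3 introduces reduced costs. Section 4 bounds the horizon in terms of a cost gap. Section 5 treats integer ratios, and Section 6 treats the other ratios. Section 7 gives conclusions.

## 2 Problem Definition and Assumptions

Demand at time $t$ is $D(t)=ae^{gt}$ with $g>0$, and the initial capacity is $a$. There are $n\ge2$ replicable facility types, with sizes $X_1<\dots<X_n=X$ and costs $F_j>0$. We call the list of sizes the *menu*.

Throughout, $a$ and the sizes are positive integers. An instance is *integer* if its costs are integers too. Rational data reduce to this case by a change of units.

A facility is installed whenever existing capacity is exhausted. Each choice of a type is a *policy*, and an infinite sequence of policies is a *strategy*. A strategy passes through capacity *levels* $a=x_0<x_1<\cdots$. Level $x$ is exhausted at the *epoch* $t(x)=g^{-1}\ln(x/a)$, so no policy lasts longer than $\tau=t(a+X)$.

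With interest rate $r>0$ and $s=r/g$, installing type $j$ at level $x$ has discounted cost $F_jw(x)$, where
$$w(x)=e^{-rt(x)}=(a/x)^s .$$
Infinite horizon costs are finite exactly when $s>1$. Statements that involve only finite horizons are made for all $s>0$.

As in Ryan, Bean and Smith [1987], the $T$-horizon problem charges for facilities installed strictly before $T$. These are the facilities installed at levels below $N=\lceil D(T)\rceil$. We call this the *$N$-problem* and write $J(N)$ for its set of optimal initial policies. For an arbitrary fixed ordering of the types, their algorithm takes the following form.

**Algorithm**

1. Visit the epochs of all strategies in increasing order.
2. At the epoch $T=t(N)>0$, select the first element of $J(N)$.
3. Stop if $T>\tau$ and the same type was selected at every epoch in $[T-\tau,T]$.

Let $T_{\rm stop}\le\infty$ be the epoch at which it stops.

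**Definition:** *The solution horizon $T_{\rm sol}\le\infty$ is the infimum of those $T\ge0$ for which a single type is an optimal initial policy for every horizon $T'>T$.*

The next lemma is standard. It shows that a lower bound on $T_{\rm sol}$ applies to every procedure that certifies its answer from a finite forecast.

**Lemma 1** *(i) $T_{\rm sol}\le T_{\rm stop}$.*

*(ii) Let $s>1$. Suppose type $j$ is an infinite horizon optimal initial policy for every continuous nondecreasing demand that agrees with $D$ on $[0,T]$ and never exceeds $D$. Then $T_{\rm sol}\le T$.*

**Proof:** (i) Suppose the algorithm stops at $T$ with type $j$, and let $T'>T$. A $T'$-optimal strategy has an epoch $t(y)\in[T-\tau,T]$. Replace its part below level $y$ by a solution of the $y$-problem that begins with $j$. This part costs no more and reaches at least level $y$, so the later facilities are installed no earlier. Hence $j$ is optimal for $T'$.

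(ii) Let $N>D(T)$ be an integer. Let demand pause for $L$ time units at a value strictly between $\max\{N-1,D(T)\}$ and $N$, and then resume its growth. The cost of any strategy is now its cost in the $N$-problem plus a uniform $O(e^{-rL})$. The $N$-problem has finitely many cost values, so taking $L$ large gives $j\in J(N)$. ∎

**Definition:** *The turnpike facility, denoted $*$, is the smallest of the types that minimize the unit cost $F_j/X_j$. Its size is $q=X_*$. The costs have margin $\delta>0$ if $F_j/X_j\ge(1+\delta)F_*/q$ for all $j\ne *$.*

For fixed $a,r,g,\delta$ and menu, let $\overline T_{\rm sol}(H)$ and $\overline T_{\rm stop}(H)$ be the maxima of the two horizons over cost vectors in $\{1,\dots,H\}^n$ with margin $\delta$. Implied constants may depend on the fixed data, but never on the costs.

## 3 Reduced Costs

In this section we measure each policy against the turnpike facility. For $x>0$ and $p>0$, define
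$$U(x)=\sum_{m\ge0}\bigl(w(x+mq)-w(a+mq)\bigr),\qquad \varphi_p(x)=\frac{U(x)-U(x+p)}{w(x)} .$$
The series converges for every $s>0$. The function $U$ is strictly decreasing, $U(a)=0$, and $\varphi_q\equiv1$.

**Lemma 2** *As $x\to\infty$, $\varphi_p(x)\to p/q$. The function $\varphi_p$ is strictly decreasing if $p<q$ and strictly increasing if $p>q$.*

**Proof:** Substituting $y^{-s}=\Gamma(s)^{-1}\int_0^\infty\lambda^{s-1}e^{-\lambda y}\,d\lambda$ and summing gives
$$\varphi_p(x)=\frac1{\Gamma(s)}\int_0^\infty z^{s-1}e^{-z}\,\psi(z/x)\,dz,\qquad \psi(\lambda)=\frac{1-e^{-\lambda p}}{1-e^{-\lambda q}} .\tag{1}$$
We have
$$\lambda\,(\ln\psi)'(\lambda)=\frac{\lambda p}{e^{\lambda p}-1}-\frac{\lambda q}{e^{\lambda q}-1},$$
and $u/(e^u-1)$ is strictly decreasing. Hence $\psi$ is strictly increasing if $p<q$ and strictly decreasing if $p>q$. It is bounded, and $\psi(0+)=p/q$. The claims follow from (1). ∎

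The *reduced cost* of type $j$ at level $x$ is
$$c_j(x)=\bigl(F_j-F_*\varphi_{X_j}(x)\bigr)w(x).$$
In particular $c_*\equiv0$. For any sequence of policies leading from level $x$ to level $y$, telescoping gives
$$\text{cost}=\text{total reduced cost}+F_*\bigl(U(x)-U(y)\bigr).\tag{2}$$

**Lemma 3** *(i) There is an integer $K>a$ such that $c_j(x)>0$ for all $j\ne*$ and $x\ge K$.*

*(ii) For costs with margin $\delta$, $K$ can be chosen independently of the costs, with $c_j(x)\ge\delta F_*w(x)/(2q)$ for $j\neq *$ and $x\ge K$.*

*(iii) If $s>1$, an infinite horizon optimal strategy from any starting level installs only type $*$ at levels $x\ge K$.*

**Proof:** If $X_j>q$, then $F_j\ge F_*X_j/q>F_*\varphi_{X_j}(x)$. If $X_j<q$, then $F_j>F_*X_j/q=F_*\lim_x\varphi_{X_j}(x)$. This proves (i).

For (ii), choose $K$ so that $\varphi_{X_j}(x)\le(1+\delta/2)X_j/q$ for $x\ge K$, for every $j$ and every possible turnpike size $q$.

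For (iii), $U$ has a finite limit at infinity. By (2), an optimal strategy therefore minimizes total reduced cost, and (i) applies. ∎

Part (iii) is the turnpike theorem of Smith [1979].

## 4 Horizons and Cost Gaps

In this section we show that long horizons come from near ties between strategies that never meet again.

Fix $K$ as in Lemma 3(i). Let $\mathcal P$ be the finite set of strategies that install only type $*$ at levels $x\ge K$. For $\pi\in\mathcal P$, let $R(\pi)$ be its total reduced cost. Its levels from $K$ on share one residue modulo $q$, which we call its *class*. Put
$$\Delta=\min\Bigl\{\frac{|R(\pi)-R(\pi')|}{F_*}:\ \pi,\pi'\in\mathcal P\text{ in different classes}\Bigr\},$$
$$\eta=\min\Bigl\{\frac{c_j(x)}{F_*}:\ j\ne*,\ x\in\mathbb Z,\ K\le x<K+2X\Bigr\}>0 .$$
If there is only one class, set $\Delta=\infty$.

**Lemma 4** *If $\Delta>0$, then $T_{\rm stop}\le T_0+2\tau$, where*
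$$T_0=\max\Bigl\{t(K+2X),\ \frac1r\ln\frac{X}{\min(\Delta,\eta)}\Bigr\}.$$

**Proof:** Let $\pi^0$ minimize $R$ on $\mathcal P$, and let $z$ be the integer in $[K+X,K+X+q)$ that lies in its class. Every member of $\mathcal P$ in this class passes through $z$.

Let $t(N)>T_0$, and let $\pi$ solve the $N$-problem. Write $R_N(\pi)$ for its reduced cost at levels below $N$. Both $\pi$ and $\pi^0$ finish the $N$-problem at levels in $[N,N+X)$. By (2) and Lemma 2,
$$R_N(\pi)-R(\pi^0)\le F_*\bigl(U(N)-U(N+X)\bigr)\le F_*Xw(N)<F_*\min(\Delta,\eta).$$

Let $\pi'\in\mathcal P$ agree with $\pi$ at levels below $K$. The left side above is the sum of the nonnegative terms $R(\pi')-R(\pi^0)$ and $R_N(\pi)-R(\pi')$. The first term is below $F_*\Delta$, so $\pi'$ is in the class of $\pi^0$. The second is below $F_*\eta$, so $\pi$ installs only type $*$ at levels in $[K,K+2X)$. Hence $\pi$ passes through $z$.

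It follows that $J(N)$ is the set of initial policies of the cheapest sequences leading from $a$ exactly to $z$. This set does not depend on $N$. Some epoch lies in $(T_0+\tau,T_0+2\tau]$, and the stopping test is satisfied there. ∎

For costs with a fixed margin, Lemma 3(ii) fixes $K$ and bounds $\eta$ away from zero. Thus
$$rT_{\rm stop}\le\max\{0,\ln(1/\Delta)\}+O(1).\tag{3}$$

The next lemma supplies all our lower bounds.

**Lemma 5** *Suppose an integer $M$ divides $X_2,\dots,X_n$ but not $X_1$. Let $V$ be a function on the integers $x\ge a$, and put*
$$h_j(x)=F_jw(x)+V(x+X_j)-V(x).$$
*Suppose that, for some $\gamma>0$,*

*(i) $\min_{j\ge2}h_j(x)=0$ for all $x\ge a$;*

*(ii) $h_1(x)\ge\gamma w(x)$ for all $x>a$;*

*(iii) $V(x)-V(x+1)\ge\gamma w(x)$ for all $x\ge a$.*

*Then $T_{\rm sol}\ge r^{-1}\ln\bigl(\gamma/|h_1(a)|\bigr)-\tau$. In particular, $T_{\rm sol}=\infty$ if $h_1(a)=0$.*

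**Proof:** A sequence leading from $a$ to $y$ costs $V(a)-V(y)$ plus the sum of its terms $h_j(x)$. Let $A$ be a strategy that always installs a type $j\ge2$ with $h_j=0$. Let $B$ install type 1 once and then do the same. Consider a level $N>a$ with $\gamma w(N)>|h_1(a)|$.

Suppose $A$ passes through $N$. Its cost in the $N$-problem is $V(a)-V(N)$. A strategy that begins with type 1 either installs type 1 again below $N$ or, because of its residue modulo $M$, overshoots $N$. By (ii) or (iii), it costs at least $V(a)-V(N)+h_1(a)+\gamma w(N)$. Hence $1\notin J(N)$.

Suppose $B$ passes through $N$. Its cost is $V(a)-V(N)+h_1(a)$. A strategy that begins with another type either installs type 1 at a level in $(a,N)$ or overshoots $N$. It therefore costs at least $V(a)-V(N)+\gamma w(N)$. Hence $J(N)=\{1\}$.

Every interval $(T,T+\tau]$ contains an epoch of $A$ and an epoch of $B$. So if $\gamma e^{-r(T+\tau)}>|h_1(a)|$, no type is optimal for all horizons beyond $T$. ∎

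For two facility types the bounds match.

**Theorem 6** *Let the menu consist of sizes $p<q$, and define $U$ and $\varphi_p$ with this $q$. Put*
$$\theta=\varphi_p(a),\qquad \kappa=\min\Bigl\{\frac1q,\ \frac{\theta-\varphi_p(a+1)}2\Bigr\}>0 .$$
*Suppose $\Delta_0=|F_1/F_2-\theta|\le\kappa$. Then type 2 is the turnpike facility, the costs have margin $\kappa$, and*
$$\frac1r\ln\frac\kappa{\Delta_0}-\tau\ \le\ T_{\rm sol}\ \le\ T_{\rm stop}\ \le\ \frac1r\ln\frac1{\Delta_0}+O(1).$$
*If $\Delta_0=0$, both horizons are infinite.*

**Proof:** For integers $x>a$, Lemma 2 gives $F_1/F_2\ge\varphi_p(x)+\kappa>p/q+\kappa$. This proves the claims about the turnpike facility and the margin. It also gives $c_1(x)\ge\kappa F_2w(x)$ for these $x$, while $|c_1(a)|=F_2\Delta_0$.

For the lower bound, apply Lemma 5 with $M=q$, $V=F_2U$ and $\gamma=\kappa F_2$. Here $h_j=c_j$, and hypothesis (iii) holds because $\varphi_1\ge1/q$.

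For the upper bound, apply Lemma 4 with $K=a+1$. The set $\mathcal P$ consists of $(2,2,\dots)$ and $(1,2,2,\dots)$, so $\Delta=\Delta_0$. Also $\eta\ge\kappa w(K+2q)$. ∎

## 5 Integer Ratios

In this section $s$ is a positive integer. For $q\ge2$, let $\mathcal Z(s,q)$ be the set of the positive numbers
$$Z_{b,b'}=\sum_{m\ge0}\Bigl(\frac1{(b+mq)^s}-\frac1{(b'+mq)^s}\Bigr),\qquad 1\le b<b'\le q .$$
For $s\ge2$ we have $Z_{b,b'}=q^{-s}\bigl(\zeta(s,b/q)-\zeta(s,b'/q)\bigr)$, where $\zeta(s,\cdot)$ is the Hurwitz zeta function.

**Theorem 7** *For integers $s\ge1$ and $q\ge2$, the following are equivalent:*

*(i) Every number in $\mathcal Z(s,q)$ is irrational.*

*(ii) The algorithm stops on every integer instance with $r/g=s$ and turnpike size $q$.*

*(iii) Every such instance with two facility types has a finite solution horizon.*

**Proof:** Assume (i). Let $\pi,\pi'\in\mathcal P$ lie in different classes, and let $y,y'$ be their first levels that are at least $K$. By (2),
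$$R(\pi)-R(\pi')=\sum_j\rho_jF_j+F_*\bigl(U(y)-U(y')\bigr).$$
Each $\rho_j$ is a finite signed sum of values $w(x)$, and so is rational. Since $y\not\equiv y'\pmod q$, the number $U(y)-U(y')$ differs by a rational number from $\pm a^sZ$ for some $Z\in\mathcal Z(s,q)$. Therefore
$$\frac{|R(\pi)-R(\pi')|}{F_*}=a^s\Bigl|Z-\frac{m}{LF_*}\Bigr|,\tag{4}$$
where $m$ is an integer, and the positive integer $L$ depends on the pair of strategies but not on the costs. The right side is nonzero, so $\Delta>0$. Lemma 4 gives (ii).

By Lemma 1, (ii) implies (iii).

Finally, suppose some $Z_{b,b'}$ is rational. Take $a=b$ and the menu with sizes $p=b'-b$ and $q$. Then $\theta=b^sZ_{b,b'}$ is rational, so there are integer costs with $F_1/F_2=\theta$. By Theorem 6, the turnpike size is $q$ and $T_{\rm sol}=\infty$. Thus (iii) implies (i). ∎

The *irrationality exponent* of an irrational number $\xi$ is the supremum of those $\nu$ for which $|\xi-u/v|<v^{-\nu}$ holds for infinitely many fractions $u/v$. It is at least 2, and it is unchanged when $\xi$ is multiplied by a nonzero rational.

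**Theorem 8** *Suppose the conditions of Theorem 7 hold. Let $\mu\in[2,\infty]$ be the largest irrationality exponent of a number in $\mathcal Z(s,q)$.*

*(i) Suppose $\mu<\infty$, and fix $a$, the menu, $\delta>0$ and $\varepsilon>0$. For all integer costs with margin $\delta$ and turnpike size $q$,*
$$rT_{\rm stop}\le(\mu+\varepsilon)\ln F_*+O(1).$$

*(ii) For some $a$ and some two-type menu, there is a sequence of integer costs, with turnpike size $q$ and a fixed margin, along which $F_*\to\infty$ and $rT_{\rm sol}/\ln F_*\to\mu$.*

**Proof:** (i) The set $\mathcal P$ is finite and independent of the costs. By (4), $\Delta\ge cF_*^{-\mu-\varepsilon}$ for a constant $c>0$. Now apply (3).

(ii) Choose $Z_{b,b'}$ with exponent $\mu$, and take $a=b$ and $p=b'-b$. Then $\theta$ has exponent $\mu$. Choose fractions $F_1/F_2\to\theta$ with $-\ln|F_1/F_2-\theta|/\ln F_2\to\mu$, and apply Theorem 6. ∎

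### 5.1 Examples

Known irrationality theorems now yield stopping guarantees that assume neither uniqueness nor set convergence.

**Turnpike size 2.** For $s\ge2$, the only element of $\mathcal Z(s,2)$ is $(1-2^{1-s})\zeta(s)$. The algorithm therefore stops on all integer instances with turnpike size 2 if and only if $\zeta(s)$ is irrational.

This holds for every even $s$. For $r=3g$ it is exactly the theorem of Apéry [1979]. For $r=5g$ it is the recent result of Fauzan reported by Lai [2026]. To our knowledge it is open for general odd $s$. In Theorem 8 we have $\mu<5.1$ for $s=2$ (Zudilin [2014]) and $\mu<5.52$ for $s=3$ (Rhin and Viola [2001]).

Small data can already force long horizons. Take $s=2$, $a=1$, sizes 1 and 2, and costs 227 and 276. Then $\theta=\pi^2/12$, $\kappa>0.056$ and $\Delta_0<3.3\times10^{-6}$. By the proof of Lemma 5, $J(N)$ alternates between $\{1\}$ and $\{2\}$ for $2\le N\le130$. With annual rates $g=0.05$ and $r=0.10$, the alternation lasts more than 97 years.

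**Turnpike size 3 or 6, with $r=2g$.** Here each sum $\sum_m(b+mq)^{-2}$ is a rational combination of $\pi^2$ and
$$L(2,\chi_{-3})=\sum_{m\ge0}\bigl((3m+1)^{-2}-(3m+2)^{-2}\bigr).$$
Calegari, Dimitrov and Tang [2024] prove that $1$, $\pi^2$ and $L(2,\chi_{-3})$ are linearly independent over $\mathbb Q$. Each $Z_{b,b'}$ is nonzero and hence irrational. The algorithm stops on all these integer instances.

**Any turnpike size, with $r=g$.** Infinite horizon costs diverge, but the algorithm is still defined, and its output is optimal for all longer horizons. Finite Fourier expansion gives
$$Z_{b,b'}=\sum_{\omega^q=1,\ \omega\ne1}\beta_\omega\log(1-\omega)$$
with algebraic $\beta_\omega$. A nonzero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental and has finite irrationality exponent (Baker [1975, Theorems 2.2 and 3.1]). This treatment of such series follows Adhikari, Saradha, Shorey and Tijdeman [2001].

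So when $r=g$ the algorithm stops on every integer instance, and $\overline T_{\rm stop}(H)=O(\ln H)$. The case $q=1$ has a single class and follows directly from Lemma 4.

**A nearby demand curve.** The guarantee for $r=2g$ can be destroyed by an arbitrarily small relative change in demand. For an integer $a\ge2$, let
$$\widetilde D(t)=\sqrt{1+(a^2-1)e^{2gt}},$$
so that $1-a^{-2}\le\widetilde D/D\le1$. Take sizes 1 and 2, with costs $a+1$ and $2a$.

The discount factor is now $w(x)=(a^2-1)/(x^2-1)$. For $V(x)=a(a^2-1)/(x-1)$, direct calculation gives
$$h_2\equiv0,\qquad h_1(x)=\Bigl(1-\frac ax\Bigr)w(x),\qquad V(x)-V(x+1)\ge a\,w(x).$$
The two comparisons in the proof of Lemma 5 use no property of $w$ except that it is positive and decreasing. They apply with $\gamma=1/(a+1)$ and show that $J(N)$ alternates between $\{1\}$ and $\{2\}$ forever. This integer instance has no solution horizon.

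## 6 Other Ratios

In this section $s>1$. For integer $s$, equation (4) reduces each near tie to the approximation of a single number. For other ratios each facility type can contribute an independent number, and the horizon can then grow with the number of types.

### 6.1 Extremal Vectors

**Definition:** *A vector $\xi\in\mathbb R^d$ is extremal if for every $\varepsilon>0$ there is $c>0$ such that $|\xi\cdot m|\ge c\|m\|^{1-d-\varepsilon}$ for all nonzero $m\in\mathbb Z^d$.*

We use two published theorems.

- **Schmidt [1970].** If $1,\alpha_2,\dots,\alpha_d$ are real algebraic numbers, linearly independent over $\mathbb Q$, then they form an extremal vector.
- **Kleinbock and Margulis [1998].** If $1,f_2,\dots,f_d$ are real analytic functions on an interval, linearly independent over $\mathbb R$, then $(1,f_2(s),\dots,f_d(s))$ is extremal for almost every $s$ in the interval.

Let $\mathcal D$ be the countable group of Dirichlet series $\sum_{x\ge1}k_xx^{-s}$ whose coefficients are integers and eventually periodic. Call $s>1$ *typical* if $(E_1(s),\dots,E_d(s))$ is extremal whenever $E_1,\dots,E_d\in\mathcal D$ are linearly independent over $\mathbb Q$.

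**Lemma 9** *Almost every $s>1$ is typical.*

**Proof:** Integer sequences that are independent over $\mathbb Q$ are independent over $\mathbb R$. By analyticity and the uniqueness of Dirichlet coefficients, the functions $E_i$ are then independent on every subinterval of $(1,\infty)$. Apply the Kleinbock–Margulis theorem to the ratios $E_i/E_1$ on the intervals where $E_1\neq0$. There are only countably many tuples to consider. ∎

The next lemma is a standard transference argument (compare Cassels [1957, Chapter V]).

**Lemma 10** *Let $\xi\in\mathbb R^d$ be extremal, and let $\varepsilon,\rho>0$. For all large $H$ and every $z\in\mathbb R^d$, there is $m\in\mathbb Z^d$ with*
$$\|m-z\|\le\rho H,\qquad|\xi\cdot(m-z)|\le H^{1-d+\varepsilon}.$$

**Proof:** The volume of the convex body $S=\{v:\|v\|\le Q,\ |\xi\cdot v|\le Q^{1-d}\}$ is bounded below as $Q\to\infty$. Let $\lambda_1\le\dots\le\lambda_d$ be its successive minima.

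For each $\varepsilon'>0$, extremality gives $\lambda_1Q^{1-d}\ge c(\lambda_1Q)^{1-d-\varepsilon'}$. Hence $\lambda_1\ge Q^{-o(1)}$. Minkowski's second theorem bounds the product of the minima, so $\lambda_d\le Q^{o(1)}$.

Express $z$ in terms of $d$ independent integer vectors of $\lambda_dS$, and round the coefficients. This gives $m\in\mathbb Z^d$ with $m-z\in d\lambda_dS$. Assuming as we may that $\varepsilon<1$, take $Q=H^{1-\varepsilon/d}$. ∎

### 6.2 Upper Bound

**Theorem 11** *(i) For all but countably many $s>1$, the algorithm stops on every integer instance.*

*(ii) If $s$ is typical, then for every $a$, every menu of $n$ types and every $\delta>0$,*
$$r\overline T_{\rm stop}(H)\le(n+o(1))\ln H .$$

**Proof:** Let $\pi,\pi'\in\mathcal P$ lie in different classes. By (2), $R(\pi)-R(\pi')$ is the difference of their infinite horizon costs. It equals $a^s\sum_jF_j\ell_j(s)$, where $\ell_j\in\mathcal D$ is the sum of $x^{-s}$ over the levels at which $\pi$ installs type $j$, minus the same sum for $\pi'$.

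The series $\sum_jF_j\ell_j$ is nonzero, since its coefficient at every large level of $\pi$ is $F_*$. The nonzero members of $\mathcal D$ have countably many zeros in all. For every other $s$ we have $\Delta>0$, and Lemma 4 gives (i).

For (ii), choose a basis $E_1,\dots,E_d$ of the group generated by $\ell_1,\dots,\ell_n$, so that $d\le n$. Then $\sum_jF_j\ell_j=\sum_im_iE_i$ with $m\in\mathbb Z^d$, $m\ne0$ and $\|m\|=O(H)$. Since $s$ is typical,
$$|R(\pi)-R(\pi')|\ge cH^{1-n-\varepsilon}.$$
For margin $\delta$, only finitely many pairs $\pi,\pi'$ occur. Hence $\Delta\ge c'H^{-n-\varepsilon}$, and (3) applies. ∎

### 6.3 Lower Bound

Throughout this subsection $a=1$ and $X_j=2^{j-1}$. We construct a tie between two optimal strategies that involves all $n$ costs, and then approximate it by integer costs.

Write $u_j=F_j/X_j$. Let $C_\sigma(x)$ be the infinite horizon cost of the policy sequence $\sigma$ when it is started at level $x$.

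**Lemma 12** *Suppose all types in $\sigma$ have unit costs in $[u_-,u_+]$. Then for positive integers $x$ and $p$,*
$$u_-\,w(x)\le C_\sigma(x)-C_\sigma(x+p)\le u_+\,p\,(1+sX/x)\,w(x).$$

**Proof:** Let $x=x_0<x_1<\cdots$ be the levels of $\sigma$. Put $f(y)=w(y)-w(y+p)$, which is positive and decreasing. The difference in question lies between $u_-\Sigma$ and $u_+\Sigma$, where $\Sigma=\sum_m(x_{m+1}-x_m)f(x_m)$. Comparing on each block $[x_m,x_{m+1})$ and telescoping gives
$$0\le\Sigma-\sum_{y\ge x}f(y)\le Xf(x).$$
Finally, $\sum_{y\ge x}f(y)=w(x)+\dots+w(x+p-1)$, and $f(x)\le spw(x)/x$. ∎

**Lemma 13** *For every $s>1$ there are strategies $A,B$, a cost vector $F^0$, a bounded neighborhood $\mathcal U$ of $F^0$, and $\delta_0>0$ with the following properties. Write $\ell(F)=C_B(1)-C_A(1)$, a linear form in the costs.*

*(i) Both strategies eventually install only type $n$. The levels of $A$ are odd. Strategy $B$ installs type 1 at level 1, and its later levels are even.*

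*(ii) For each $j\ge2$, $A$ installs type $j$ at a prime level $y_j$. This level exceeds every level at which $A$ or $B$ installs a type $i<j$.*

*(iii) $\ell(F^0)=0$. For $\lambda>0$ and $F\in\lambda\,\mathcal U$, the costs $F$ have margin $\delta_0$, and*
$$rT_{\rm sol}\ge\ln\bigl(\lambda/|\ell(F)|\bigr)-O(1).$$

**Proof:** In Steps 1 to 3 we leave out type 1. For $u=(u_2,\dots,u_n)$, let $V(x)$ be the optimal cost from level $x$ using types $2,\dots,n$. Put $\Phi(x)=(V(x)-V(x+1))/w(x)$. Lemma 12, applied to optimal strategies from $x$ and from $x+1$, gives
$$\min_ju_j\le\Phi(x)\le(1+sX/x)\max_ju_j .\tag{5}$$

*Step 1. We make $\Phi$ largest at level 1.* At $u=(1,\dots,1)$ only type 2 is used, since replacing a larger facility by copies of type 2 postpones cost. There $\Phi=2\varphi_1$, computed with $q=2$, which decreases strictly to 1. Choose $\beta,\beta'$ with $\Phi(2)<\beta<\beta'<\Phi(1)$ at this point.

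Each $\Phi(x)$ is continuous in $u$, and (5) controls all large $x$ at once. Hence $(1,\dots,1)$ has an open neighborhood $\mathcal N$ on which
$$\tfrac12<u_j<\beta,\qquad\Phi(1)>\beta',\qquad\Phi(x)\le\beta\ \text{ for all }x\ge2 .\tag{6}$$

*Step 2. We bring in the types one at a time.* We choose $1=u_2>u_3>\dots>u_n$ and numbers $K_j\ge2$, with $K_2=2$ and
$$u_{j-1}>u_j(1+sX/K_j)\qquad(j\ge3),\tag{7}$$
so that the following statement holds for each $m=2,\dots,n$.

> $(\mathrm P_m)$ Every optimal strategy from level 1 for the types $2,\dots,m$ installs each of these types $j$ at some prime level that is at least $K_j$.

Statement $(\mathrm P_2)$ holds because type 2 is installed at level 3.

Assume $(\mathrm P_m)$. If $u_{m+1}=u_m$, type $m+1$ is never optimal, because two copies of type $m$ are strictly cheaper. The optimal strategies are then those of $(\mathrm P_m)$.

The property that $(\mathrm P_m)$ requires of a strategy is witnessed by finitely many policies, so it is open in the product topology. The strategy space is compact, and cost is jointly continuous in the strategy and $u$. Therefore all optimal strategies keep this property when $u_{m+1}$ is slightly less than $u_m$.

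Fix such a value, and then choose $K_{m+1}$ to satisfy (7). By Lemma 3(iii), every optimal strategy eventually installs type $m+1$ along a progression of odd levels with difference $2^m$. This progression contains infinitely many primes by Dirichlet's theorem, which proves $(\mathrm P_{m+1})$.

The decrements can be arbitrarily small, so we may arrange that $u\in\mathcal N$.

*Step 3. We fix the two strategies.* Conditions (6), (7) and $(\mathrm P_n)$ persist on a small ball around $u$, the last by the compactness argument just used. On this ball, Lemma 3 confines the optimal strategies from levels 1 and 2 to a finite set. Their costs are linear in $u$. Hence the ball contains an open ball $\Omega$ throughout which one strategy $A$ is optimal from level 1 and one strategy $B'$ is optimal from level 2.

Let $B$ be type 1 followed by $B'$. Then (i) holds.

For (ii), let $j\ge3$. Consider the last installation, if any, of a type $i<j$ in $A$ or in $B'$, and let $x$ be its level. Deleting it cannot lower the cost, and all later unit costs are at most $u_j$. Lemma 12 gives
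$$u_{j-1}\le u_i\le u_j(1+sX/x),$$
so $x<K_j$ by (7). Type 1 is installed only at level 1, which is below every $K_j$. Thus (ii) follows from $(\mathrm P_n)$.

*Step 4. We create the tie.* Define $F^0_2,\dots,F^0_n$ by the center of $\Omega$, and put $F_1^0=\Phi(1)$. For $F$ near $F^0$ we have
$$\ell(F)=F_1+V(2)-V(1),\qquad F_1>\beta'>u_2>\dots>u_n .$$
So $\ell(F^0)=0$, and the costs in a small neighborhood $\mathcal U$ have a common margin $\delta_0$.

Apply Lemma 5 with $M=2$. Its hypothesis (i) is the optimality equation for $V$. By (5) and (6), its hypotheses (ii) and (iii) hold with $\gamma=\min\{\beta'-\beta,\frac12\}$. Also $h_1(1)=\ell(F)$. This gives the bound for $\lambda=1$. Scaling all costs leaves $T_{\rm sol}$ unchanged, so the bound holds for every $\lambda$. ∎

**Theorem 14** *Let $a=1$, let the menu be $1,2,4,\dots,2^{n-1}$, and let $s>1$. For every sufficiently small $\delta>0$, depending on $s$ and $n$:*

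*(i) If $s$ is typical, then*
$$\lim_{H\to\infty}\frac{r\overline T_{\rm sol}(H)}{\ln H}=\lim_{H\to\infty}\frac{r\overline T_{\rm stop}(H)}{\ln H}=n .$$

*(ii) If $s$ is rational and not an integer, then*
$$\liminf_{H\to\infty}\frac{r\overline T_{\rm sol}(H)}{\ln H}\ge n-1 .$$

**Proof:** Use Lemma 13 and take $\delta\le\delta_0$. Write $\ell(F)=\sum_jF_j\ell_j(s)$, where the series $\ell_j\in\mathcal D$ have coefficients in $\{0,\pm1\}$ and $\ell_1=1$. The coefficient of $y_j^{-s}$ is $-1$ in $\ell_j$ and $0$ in $\ell_i$ for $i<j$. Hence these series are linearly independent.

For large $H$, choose $\lambda$ of order $H$ such that $\lambda\,\mathcal U\subset(0,H]^n$ and $\lambda F_n^0$ is an integer.

(i) The vector $(\ell_1(s),\dots,\ell_n(s))$ is extremal. Lemma 10, with $z=\lambda F^0$ and $\rho$ small, gives an integer vector $F\in\lambda\,\mathcal U$ with $|\ell(F)|\le H^{1-n+\varepsilon}$. By Lemma 13(iii),
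$$rT_{\rm sol}\ge(n-\varepsilon)\ln H-O(1).$$
Lemma 1 and Theorem 11 supply the matching upper bound.

(ii) Write $s=k/v$ in lowest terms, so that $v\ge2$ and $k\ge3$. The numbers $\ell_1(s),\dots,\ell_{n-1}(s)$ are finite sums of radicals, and so are real algebraic. We claim that they are linearly independent over $\mathbb Q$.

Each level is uniquely $x=ym^v$ with $y$ free of $v$th powers, and then $x^{-s}=m^{-k}y^{-s}$. The $v$th roots of the positive integers free of $v$th powers are linearly independent over $\mathbb Q$ (Besicovitch [1940]). Since $\gcd(k,v)=1$, the numbers $y^{-s}$ are these same roots up to order and rational factors, so they are independent too.

Expand $\ell_1(s),\dots,\ell_{n-1}(s)$ in this basis. For $2\le j\le n-1$, the coordinate of $\ell_j(s)$ on $y_j^{-s}$ has absolute value at least
$$1-\sum_{m\ge2}m^{-3}>0 .$$
For $i<j$, the same coordinate of $\ell_i(s)$ is zero, since $\ell_i$ involves only levels below $y_j$. This proves the claim.

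By Schmidt's theorem, $(\ell_1(s),\dots,\ell_{n-1}(s))$ is extremal. Keep $F_n=\lambda F_n^0$, and apply Lemma 10 to the other $n-1$ coordinates. We obtain an integer vector $F\in\lambda\,\mathcal U$ with $|\ell(F)|\le H^{2-n+\varepsilon}$. Lemma 13(iii) gives $rT_{\rm sol}\ge(n-1-\varepsilon)\ln H-O(1)$. ∎

### 6.4 Exceptional Ratios

Theorem 11(ii) cannot be extended to all the ratios at which the algorithm always stops. In fact no growth rate holds for all of them.

**Theorem 15** *Fix $a$, $g$, a menu $p<q$ and any function $f:\mathbb N\to[0,\infty)$. There is a dense set of $s>1$ with both of the following properties:*

*(i) The algorithm stops on every integer instance.*

*(ii) For some $\delta>0$, $\overline T_{\rm sol}(H)>f(H)$ for infinitely many $H$.*

**Proof:** The numbers $\theta(s)$ and $\kappa(s)$ of Theorem 6 are continuous in $s$. By (1), $\theta$ is strictly increasing, because $\psi$ is strictly increasing and the gamma distribution increases stochastically with $s$.

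Let $O_k$ be the set of $s>1$ for which there are integers $F_1$ and $F_2\ge k$ with $0<F_1<F_2$ and
$$|F_1/F_2-\theta(s)|<\kappa(s)\,e^{-sg(f(F_2)+\tau)} .$$
This set is open. Since $0<\theta<1$, it contains every $s$ for which $\theta(s)$ is rational, so it is dense.

By Baire's theorem, $\bigcap_kO_k$ remains dense after the countable exceptional set of Theorem 11(i) is removed. For $s$ in the remaining set, Theorem 6 gives (ii) with $\delta=\kappa(s)$ and $H=F_2$. ∎

## 7 Conclusions

We have examined how far the stopping guarantee of Ryan, Bean and Smith extends to exponential demand with integer data. When the interest rate is an integer multiple of the growth rate, the extension is equivalent to an irrationality statement. It holds in the cases identified in Section 5.1. We have not decided it in general, and a general proof would establish the irrationality of every odd zeta value.

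For almost every ratio $s>1$, with a fixed menu and margin, the algorithm stops by time $(n+o(1))r^{-1}\ln H$. The menu $1,2,4,\dots,2^{n-1}$ shows that no other tie-breaking or stopping rule improves this bound in general. For rational noninteger ratios we have proved only the lower bound, with coefficient $n-1$. We also leave open whether the upper bounds hold without a fixed margin.
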